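# A Short Proof of the Multiplicative Bounds for Parsimonious Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious labeling, introduced by Dokania and Kumar, minimizes a sum of arbitrary unary potentials and high-order potentials that measure the diversity of the labels in each clique. We give a short proof of the multiplicative bounds for their hierarchical move making algorithm. The proof has three steps. First, we divide the energy among the variables. Second, a single expansion move bounds the change in their shares across one edge of the label tree. Third, these changes telescope along root-to-leaf paths. The resulting estimate is linear in the tree metric, so it gives both the bound for one tree and the bound for a mixture of trees. We also make explicit a normalization that the second bound requires, and show that one deterministic tree removes its logarithmic factor.

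## 1. Introduction

A labeling problem asks for an assignment of labels to variables that minimizes a given energy. In metric labeling, neighbouring variables pay for the distance between their labels. In parsimonious labeling [10], a clique of any size pays for the *diversity* of the set of labels it uses.

Dokania and Kumar [10] approximate the diversity by a mixture of tree models, and minimize each model by fusing labelings from the leaves to the root. Let $\mathcal L$ be the label set, $\mathcal M$ the largest clique size and $r>1$ the separation factor of the trees. Their bounds, for a tree model and for a general diversity respectively, are

$$
\frac r{r-1}\min(\mathcal M,|\mathcal L|)
\qquad\text{and}\qquad
\frac r{r-1}\,(|\mathcal L|-1)\,O(\log|\mathcal L|)\,\min(\mathcal M,|\mathcal L|).
$$

Their argument is an induction over the tree. At each node it sorts the cliques into three classes, combines inequalities for all the children, and counts how often each boundary clique occurs.

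We instead follow each *variable* from the root to the leaf that holds its optimal label. Its share of the energy starts at its share in the output, and ends at its optimal unary cost. One local inequality controls each step. Adding the steps charges every clique for a closed tour through its optimal labels, and both bounds can be read off from the length of this tour. No induction hypothesis is needed, and the children of a node are never considered together.

The second bound depends on the scale of the trees, which [10] does not specify. We prove it, with coefficient one on the unary terms, when the trees are scaled to dominate the diversity. For unscaled trees that form of the statement is false. In that case we prove the same factor as an ordinary approximation ratio.

## 2. Related Work

Boykov et al. [3] analysed $\alpha$-expansion by expanding each label on the variables that take it in an optimal solution. Kohli et al. [14] extended the algorithm to the $P^n$ Potts model, and Gould et al. [12] gave a high-order bound. Our local inequality uses the same kind of comparison move. Hierarchical move making is due to Kumar and Koller [17], and was developed further by Delong et al. [9] and by Kumar and Dokania [16]. The use of random trees for labeling goes back to Kleinberg and Tardos [13].

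The only earlier proof of the two bounds that we know is in the appendix of [10]. In the arXiv version, three of its steps need further work:

- The unary terms are omitted when local optimality is applied.
- The boundary cliques of a child are treated as internal to its parent, although they may also cross the parent's boundary.
- The tree embedding is applied pointwise to a diameter, although it bounds only the expected distance of each pair.

The proof below uses none of these steps.

Several of our devices are borrowed. Assigning each hyperedge to a representative vertex is standard in hypergraph partitioning; see Chekuri and Ene [8]. Per-variable costs resemble the heights of Komodakis and Tziritas [15]. Bryant and Tupper [5, 6] pass Steiner trees and tours through random tree embeddings by linearity. Our deterministic tree is the classical single-linkage hierarchy, whose linear distortion for metrics is well known [2]. What we add is the telescoping analysis and its consequences for diversities.

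## 3. Preliminaries

**The labeling problem.** Let $\mathcal V$ be a finite set of variables and $\mathcal C$ a family of nonempty subsets of $\mathcal V$, called cliques. The energy of a labeling $\mathbf x\in\mathcal L^{\mathcal V}$ is $E(\mathbf x)=U(\mathbf x)+\Phi(\mathbf x)$. Here $U(\mathbf x)=\sum_i\theta_i(x_i)$ has arbitrary real terms, and $\Phi$ is a sum of non-negative clique potentials. We assume $\mathcal M,|\mathcal L|\ge2$ and write

$$
m=\min(\mathcal M,|\mathcal L|),\qquad \rho=\frac r{r-1}.
$$

The set of labels that $\mathbf x$ uses on a clique $c$ is $\Gamma(\mathbf x_c)$. It has at most $m$ elements.

**$\alpha$-expansion.** An expansion move gives one label $\alpha$ to an arbitrary set of variables and leaves the others unchanged. For a $P^n$ Potts model, the best such move is found by a graph cut [14]. We use only the stopping rule of the algorithm: no expansion move lowers the energy of its output.

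**Multiplicative bound.** Let $\mathbf x^*$ minimize $E$. An algorithm has multiplicative bound $B$ if, on every instance, its output satisfies

$$
E(\hat{\mathbf x})\le U(\mathbf x^*)+B\,\Phi(\mathbf x^*). \tag{1}
$$

For a randomized algorithm, the left side is replaced by its expectation.

## 4. Parsimonious Labeling

**Definition 1** ([4]). A *diversity* is a non-negative function $\delta$ on the subsets of $\mathcal L$ that is monotone under inclusion, vanishes exactly on sets of size at most one, and satisfies

$$
\delta(\Gamma_1\cup\Gamma_3)\le\delta(\Gamma_1\cup\Gamma_2)+\delta(\Gamma_2\cup\Gamma_3)\qquad\text{whenever }\Gamma_2\neq\emptyset .
$$

We abbreviate $\delta(\Gamma(\mathbf x_c))$ to $\delta(\mathbf x_c)$. Parsimonious labeling is the case $\Phi(\mathbf x)=\sum_c w_c\,\delta(\mathbf x_c)$, with weights $w_c\ge0$.

**Diameter diversity.** The induced metric of $\delta$ is $d(a,b)=\delta(\{a,b\})$, and its diameter diversity is $\delta^{dia}(\Gamma)=\max_{a,b\in\Gamma}d(a,b)$. Monotonicity gives $\delta^{dia}\le\delta$.

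For $a\in\Gamma$, the triangle inequality gives $\delta(\Gamma\cup\{b\})\le\delta(\Gamma)+d(a,b)$. So if $\Gamma$ has a spanning tree whose edges have $d$-length at most $\lambda$, adding its labels one at a time shows that

$$
\delta(\Gamma)\le(|\Gamma|-1)\,\lambda. \tag{2}
$$

In particular, $\delta(\Gamma)\le(|\Gamma|-1)\,\delta^{dia}(\Gamma)$, as observed in [5].

**The hierarchical $P^n$ Potts model.** An $r$-HST [1] is a rooted tree $T$ with leaf set $\mathcal L$ and positive edge lengths. The edges from a node to its children have equal length, and lengths shrink by a factor of at least $r$ at each step away from the root.

Let $d^T$ be the path metric and $\delta^T$ its diameter diversity. The hierarchical $P^n$ Potts model is the parsimonious labeling problem for $\delta^T$. We write its energy as $E^T=U+\Phi^T$.

Let $\mathcal L^p$ be the set of leaves below a node $p$, and put $\Delta_p=\delta^T(\mathcal L^p)$. For a child $q$ of $p$, let $e_q$ be the length of the edge $pq$. Every label in $\mathcal L^p$ lies within distance $e_q(1+r^{-1}+r^{-2}+\cdots)=\rho e_q$ of $p$. Hence

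$$
\Delta_p\le2\rho\,e_q. \tag{3}
$$

## 5. The Hierarchical Move Making Algorithm

We recall the two algorithms of [10] and state their guarantees.

### 5.1. The Algorithm for the Hierarchical $P^n$ Potts Model

**Algorithm 1.** Compute a labeling $\mathbf x^p$ at every node $p$ of $T$, children before parents.

1. At a leaf $a$, let $\mathbf x^a$ be the constant labeling $a$.
2. At any other node $p$, each variable $i$ selects a child $t_i$ of $p$. Find the selection $\mathbf t$ by running $\alpha$-expansion on the $P^n$ Potts energy
$$
F_p(\mathbf t)=\sum_i\theta_i(x_i^{t_i})+\sum_cw_c\gamma_c(\mathbf t),\qquad
\gamma_c(\mathbf t)=\begin{cases}\delta^T(\mathbf x^q_c)&\text{if }t_i=q\text{ for all }i\in c,\\ \Delta_p&\text{otherwise.}\end{cases}
$$
Then set $x^p_i=x_i^{t_i}$.
3. Return the labeling at the root, denoted $\mathbf x^T$.

All the labels involved at node $p$ belong to $\mathcal L^p$. Therefore $\gamma_c\le\Delta_p$ for every selection, and $\gamma_c(\mathbf t)\ge\delta^T(\mathbf x_c^p)$ for the chosen one.

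**Theorem 1.** *Algorithm 1 has multiplicative bound $\frac r{r-1}\min(\mathcal M,|\mathcal L|)$ for the hierarchical $P^n$ Potts model. More generally, $E^T(\mathbf x^T)\le U(\mathbf y)+\rho m\,\Phi^T(\mathbf y)$ for every labeling $\mathbf y$.*

The proof is in Appendix A.1.

### 5.2. The Algorithm for Parsimonious Labeling

A distribution over $r$-HSTs has *distortion* $D$ for $d$ if, for all labels $a,b$,

$$
d(a,b)\le d^T(a,b)\ \text{ for every }T,\qquad \mathbb E\,d^T(a,b)\le D\,d(a,b). \tag{4}
$$

Fakcharoenphol et al. [11] sample from such a distribution in polynomial time, with $D=O(\log|\mathcal L|)$. They take $r=2$, and other fixed values of $r$ change only the constant. This $D$ is the factor written as $\log|\mathcal L|$ in Theorem 2 of [10].

We write $sT$ for the tree $T$ with all lengths multiplied by $s>0$. It is again an $r$-HST.

**Algorithm 2 (at scale $s$).**

1. Draw $k\ge1$ trees from a distribution satisfying (4) for the induced metric of $\delta$.
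2. Run Algorithm 1 on $sT$ for each tree $T$ drawn.
3. Return the resulting labeling $\hat{\mathbf x}$ with the least energy $E$.

Fix $\kappa\ge1$ such that $\delta(\Gamma)\le\kappa\,\delta^{dia}(\Gamma)$ whenever $|\Gamma|\le m$. By (2), the choice $\kappa=m-1\le|\mathcal L|-1$ is always valid. For a diameter diversity we can take $\kappa=1$.

**Theorem 2.** *Let $B=\frac r{r-1}\,\kappa\,D\,\min(\mathcal M,|\mathcal L|)$.*

1. *At scale $\kappa$, Algorithm 2 has multiplicative bound $B$.*
2. *At scale $1$, it satisfies $\mathbb E\,E(\hat{\mathbf x})\le B\,E(\mathbf x^*)$ whenever the unary potentials are non-negative.*

*If the distribution is finite and every tree in its support is used, both statements hold without the expectation.*

The proof is in Appendix A.2. Taking $\kappa=|\mathcal L|-1$ gives the main bound of [10], and $\kappa=m-1$ sharpens it. Taking $\kappa=1$ gives their bound for diameter diversities, with no scaling. Finite mixtures of polynomial size are available from [7, 11].

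**The role of the scale.** Part 1 cannot hold at scale 1 for general diversities. Appendix A.3 gives an instance on which no finite $B$ satisfies (1) unless the scale is $\Omega(m)$.

**A single tree.** Theorem 2 uses [11] only to supply the trees. A different choice of tree avoids both that result and the logarithm.

**Theorem 3.** *From the induced metric of any diversity, one can deterministically construct a 2-HST on which Algorithm 1 has multiplicative bound $8(|\mathcal L|-1)\min(\mathcal M,|\mathcal L|)$ for the parsimonious labeling problem.*

The proof is in Appendix A.4.

## 6. Discussion

Both guarantees of [10] follow from one inequality for each edge of the label tree, summed along root-to-leaf paths. Keeping the result as a tour length is what makes the passage to random trees immediate. The trees in Theorems 2 and 3 depend only on the induced metric. It would be interesting to know whether trees that use the values of $\delta$ on larger sets give better bounds.

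## Appendix A. Proof of Theorems

**Notation.** A set $S\subseteq\mathcal V$ *cuts* a clique if it contains some, but not all, of its variables.

Fix an ordering of $\mathcal L$. For a metric $d$ and a set $\Gamma=\{a_1<\dots<a_n\}$, define the tour length

$$
\tau_d(\Gamma)=d(a_1,a_2)+\dots+d(a_{n-1},a_n)+d(a_n,a_1).
$$

This is linear in $d$. If $d$ is the induced metric of a diversity $\delta$, then each term is at most $\delta(\Gamma)$, so

$$
\tau_d(\Gamma)\le m\,\delta(\Gamma)\qquad\text{for }|\Gamma|\le m. \tag{5}
$$

### A.1. The Hierarchical $P^n$ Potts Model: Proof of Theorem 1

Assign each clique to one of its variables, arbitrarily, and call that variable its *owner*. The *share* of variable $i$ is

$$
h_i(\mathbf x)=\theta_i(x_i)+\sum_{c\text{ owned by }i}w_c\,\delta^T(\mathbf x_c).
$$

The shares add up to $E^T(\mathbf x)$. At a leaf $a$ the labeling is constant, so $h_i(\mathbf x^a)=\theta_i(a)$.

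**Lemma 1.** *For every child $q$ of a node $p$ and every $S\subseteq\mathcal V$,*

$$
\sum_{i\in S}\big(h_i(\mathbf x^p)-h_i(\mathbf x^q)\big)\le\Delta_p\sum_{c\text{ cut by }S}w_c .
$$

*Proof.* Let $\mathbf t$ be the selection made at $p$, and obtain $\mathbf t'$ by switching every variable of $S$ to $q$. This is an expansion move, so $F_p(\mathbf t)\le F_p(\mathbf t')$. Cancel the terms that involve no variable of $S$.

On the left, what remains includes the unary terms of $\mathbf x^p$ on $S$ and every clique owned in $S$. Since $\gamma_c(\mathbf t)\ge\delta^T(\mathbf x^p_c)\ge0$, it is at least $\sum_{i\in S}h_i(\mathbf x^p)$.

On the right, the unary terms and the cliques inside $S$ have their values under $\mathbf x^q$, so they total at most $\sum_{i\in S}h_i(\mathbf x^q)$. Each remaining clique is cut by $S$ and costs at most $w_c\Delta_p$. ∎

*Proof of Theorem 1.* For a non-root node $q$ with parent $p(q)$, let $\mathcal V_q=\{i:y_i\in\mathcal L^q\}$. Thus $i\in\mathcal V_q$ exactly when the edge above $q$ lies on the path from the root to $y_i$. Telescope each share along this path, and then apply Lemma 1 and (3):

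$$
\begin{aligned}
E^T(\mathbf x^T)-U(\mathbf y)
&=\sum_i\big(h_i(\mathbf x^T)-h_i(\mathbf x^{y_i})\big)\\
&=\sum_q\sum_{i\in\mathcal V_q}\big(h_i(\mathbf x^{p(q)})-h_i(\mathbf x^q)\big)\\
&\le\rho\sum_cw_c\sum_{q:\ \mathcal V_q\text{ cuts }c}2e_q .
\end{aligned}
$$

If $\mathcal V_q$ cuts $c$, then $\Gamma(\mathbf y_c)$ has labels on both sides of the edge above $q$. A closed tour through these labels crosses that edge at least twice. Hence

$$
E^T(\mathbf x^T)\le U(\mathbf y)+\rho\sum_cw_c\,\tau_{d^T}\big(\Gamma(\mathbf y_c)\big). \tag{6}
$$

Applying (5) to $\delta^T$ proves the theorem. ∎

### A.2. General Diversities: Proof of Theorem 2

*Proof.* Put $R(T)=\rho\sum_cw_c\,\tau_{d^T}(\Gamma(\mathbf x_c^*))$. By linearity, (4) and (5),

$$
\mathbb E\,R(T)\le\rho Dm\,\Phi(\mathbf x^*).
$$

Since $d\le d^T$, the choice of $\kappa$ gives $\Phi\le\kappa\Phi^T$ for every $T$.

At scale $\kappa$ this means $E\le E^{\kappa T}$. So (6), applied to the tree $\kappa T$, gives

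$$
E(\mathbf x^{\kappa T})\le U(\mathbf x^*)+\kappa R(T).
$$

At scale $1$ with $U\ge0$ it means $E\le\kappa E^T$. So (6) gives

$$
E(\mathbf x^T)\le\kappa U(\mathbf x^*)+\kappa R(T).
$$

Take expectations, using $\kappa\le B$ in the second case. This proves both parts for one tree. The best of $k$ labelings is no worse than the first, and the best over a finite mixture is no worse than its average. ∎

### A.3. The Scale Is Necessary

Let $n\ge3$, $\mathcal V=\{1,\dots,n\}$ and $\mathcal L=\{0,\dots,n\}$, so that $m=n$. Take the single clique $\mathcal V$ with weight one, and let $\delta(\Gamma)=|\Gamma|-1$ for nonempty $\Gamma$. Set $\theta_i(i)=0$, $\theta_i(0)=1/2$, and $\theta_i(a)=n$ for every other label $a$.

The constant labeling $0$ has energy $n/2$ and is optimal. Indeed, using a unary cost of $n$ is worse. Otherwise, some number $j\ge1$ of the variables take their own labels, which costs $j+(n-j)/2$ if $j<n$, and $n-1$ if $j=n$. Thus $\Phi(\mathbf x^*)=0$, and (1) demands an exactly optimal output, whatever the value of $B$.

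The induced metric is uniform. Up to nodes with one child, the construction of [11] therefore returns a star, whose leaves are at a common distance $g=O(1)$. At scale $s$, every non-constant labeling pays $sg$ for the clique, and every constant labeling has energy at least $n/2$.

If $sg<n/2$, the labeling $x_i=i$ is the unique global minimizer of the fusion energy. It is also the labeling that $\alpha$-expansion reaches from the constant labeling $1$ by expanding $2,\dots,n$ in turn. Its true energy is $n-1>n/2$, so (1) fails. ∎

### A.4. A Single Tree: Proof of Theorem 3

*Proof.* Put $H=|\mathcal L|-1$. For each integer $j$, the *clusters of level $j$* are the connected components of the graph on $\mathcal L$ that joins $a$ and $b$ when $d(a,b)\le2^j$. These partitions are nested. Keep the levels from one that consists of singletons up to one that has a single cluster. Join each cluster of level $j$ to the clusters of level $j-1$ inside it, by edges of length $H2^{j-1}$. The result is a 2-HST $T$.

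Let $|\Gamma|\ge2$, and let $j$ be the lowest level at which $\Gamma$ lies in one cluster $K$. Some $a,b\in\Gamma$ lie in different clusters of level $j-1$. Hence $d(a,b)>2^{j-1}$ and $d^T(a,b)\ge H2^j$. Using (2) for $K$ and (3) for its node, we obtain

$$
\delta(\Gamma)\le\delta(K)\le H2^j\le\delta^T(\Gamma)\le H2^{j+1}\le4H\,d(a,b)\le4H\,\delta(\Gamma).
$$

So $\Phi\le\Phi^T\le4H\Phi$. Theorem 1 with $\rho=2$ now gives

$$
E(\mathbf x^T)\le E^T(\mathbf x^T)\le U(\mathbf x^*)+8Hm\,\Phi(\mathbf x^*).\qquad∎
$$
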